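# The Price of Predictability: A Prophet Inequality for Online Closed Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online closure principle requires predictable intersection tests, and so excludes most classical closed procedures. We ask how much power this restriction can cost. Power is the expected weighted number of discoveries under a given design with concave $p$-value distributions and concave power curves. The familywise error rate must be controlled at level $\alpha<1/e$ whatever the distributions of the non-null $p$-values. For independent $p$-values, we show that a simple online closed procedure comes within a factor $e+O(\alpha)$ of every monotone offline procedure, for any number and order of the hypotheses. It needs only the design of the current hypothesis and one suitably chosen target value. Under local dependence with lags at most $l$, we prove that the worst-case factor tends to exactly $e(l+1)$ as $\alpha\to0$. The lower bounds hold against all online procedures, including randomized ones. Under independence and at $\alpha=0.05$, the factor lies between $2.54$ and $2.88$.

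**Keywords:** online multiple testing · closure principle · familywise error rate · prophet inequality

## 1 Introduction

Fischer, Bofill Roig and Brannath [6] extended the closure principle of Marcus, Peritz and Gabriel [12] to hypotheses that must be decided one at a time. They showed that the online procedures with familywise error rate (FWER) control are exactly the closures of *predictable* families of online intersection tests. In such a family, a rejected intersection stays rejected when later hypotheses join it. Predictability rules out the procedures of Holm, Hochberg and Hommel, the backward arrows of graphical procedures [2], and plug-in estimates of the number of true hypotheses based on all the data [4]. How much power can be lost in this way? In particular, does the loss grow with the number of hypotheses?

Existing optimality results address other questions. The admissibility results in [6, 7, 8] concern uniform improvements, and a procedure without a uniform improvement can still have low power. Tian and Ramdas [16] compare particular online FWER procedures in a Gaussian model. Optimal offline procedures were derived by Spjøtvoll [15] in the single-step case, and by Rosset et al. [13] for exchangeable hypotheses through infinite-dimensional linear programs. For the false discovery rate, Chen and Arias-Castro [3] showed that an online rule matches the Benjamini–Hochberg procedure to first order in a particular asymptotic model. Hao et al. [9] study online testing in terms of regret. We know of no earlier bound on the ratio of optimal offline to optimal online power under FWER control that is uniform in the number of hypotheses and in the alternatives.

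Our main contribution is such a bound, with a constant that is sharp as $\alpha\to0$. For designs satisfying a concavity assumption, monotone offline procedures can beat the best online procedure by a factor of at most $e+O(\alpha)$ under independence. Under local dependence with lags at most $l$, the limiting factor is $e(l+1)$. Comparisons of this type are called prophet inequalities [11], and our analysis of the online procedure adapts the threshold argument of Samuel-Cahn [14]; see also [10]. The new work concerns the offline procedure, which is constrained only by error probabilities under distributions other than the design. We turn these constraints into a budget for its significance levels.

Section 2 defines the comparison. Section 3 states the main theorem and proves its upper bound. Section 4 proves the lower bound and shows that the constant $e$ already arises for normal test statistics with a common mean. Section 5 is a discussion. The Appendix contains a weaker bound for offline procedures that are not monotone.

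## 2 Power of online and offline procedures

Let $H_1,\dots,H_n$ be hypotheses with $p$-values $p=(p_1,\dots,p_n)$. A *configuration* consists of a set $I_0$ of true hypotheses and a distribution $\mathbb P$ of $p$ such that $\mathbb P(p_i\le x)\le x$ for all $i\in I_0$ and $x\in[0,1]$. The marginal distributions of the other $p$-values are unrestricted.

Following [17], a configuration is *locally dependent with lags* $(l_i)$, where $0\le l_i<i$ and $l_{i+1}\le l_i+1$, if each $p_i$ is independent of $(p_1,\dots,p_{i-l_i-1})$. Zero lags mean independence.

A *procedure* is a measurable map $\boldsymbol d=(d_1,\dots,d_n):[0,1]^n\to\{0,1\}^n$, where $d_i=1$ means that $H_i$ is rejected. A *randomized* procedure may also use an independent random variable. Write $V=\sum_{i\in I_0}d_i$. A procedure *controls the FWER* under given lags if $\mathbb P(V>0)\le\alpha$ in every configuration with these lags.

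A procedure is *online* if $d_i$ does not depend on $p_{i+1},\dots,p_n$. It is *monotone* if it is not randomized and every $d_i$ is non-increasing in every $p$-value. Closures of non-increasing intersection tests are monotone. This covers closed procedures based on weighted Bonferroni, Simes, Fisher and Stouffer tests.

**Definition 2.1** (Regular design). A *design* is a joint distribution $\mathbb Q$ of pairs $(p_i,W_i)_{i\le n}$, where $W_i\ge0$ is integrable and represents the value of rejecting $H_i$. The *power* of $\boldsymbol d$ is
$$\Pi(\boldsymbol d)=\mathbb E_{\mathbb Q}\sum_{i=1}^nW_id_i .$$
The design is *regular* if the functions
$$G_i(x)=\mathbb Q(p_i\le x),\qquad f_i(x)=\mathbb E_{\mathbb Q}\big[W_i\mathbf 1\{p_i\le x\}\big]$$
are concave on $[0,1]$ for all $i$. It has lags $(l_i)$ if each $(p_i,W_i)$ is independent of $(p_j,W_j)_{j<i-l_i}$.

For example, let each $H_i$ be false with its own prior probability, and let $W_i$ indicate that it is false. Suppose $p_i$ is uniform when $H_i$ is true and has a non-increasing density otherwise. This design is regular, and $\Pi$ is the expected number of true discoveries. The design is used only to measure power and to tune procedures. FWER control never relies on it.

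For a regular design, $f_i$ and $G_i$ are continuous. The upper tail
$$q_i(u)=\mathbb Q(p_i>1-u)\qquad(0\le u\le1)$$
is convex and non-decreasing, with $q_i(0)=0$.

**Definition 2.2** (Price of predictability). For given lags and a design with these lags, let $\Pi_{\rm off}$ be the supremum of the power over all monotone procedures with FWER control. Let $\Pi_{\rm on}$ be the supremum over all online procedures with FWER control, randomized or not. The *price of predictability* $C_l(\alpha)$ is the smallest constant such that
$$\Pi_{\rm off}\le C_l(\alpha)\,\Pi_{\rm on}$$
for all $n$, all lags bounded by $l$, and all regular designs with these lags.

By Theorems 3.2 and 3.5 of [6], $\Pi_{\rm on}$ is the best power obtainable from a predictable family of online $\alpha$-level intersection tests.

## 3 A prophet inequality for closed testing

Throughout, $0<\alpha<1/e$. Put
$$\kappa=\frac{1-\alpha}{\alpha},\qquad m(\alpha)=\sum_{k\ge1}\frac{(k\alpha)^k}{k!},\qquad K(\alpha)=e\,\kappa\,m(\alpha).$$
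The series converges, and $K(\alpha)=e+O(\alpha)$. Since $k^k\ge k!$, we have $\kappa\, m(\alpha)\ge1$. Further, let $\theta>0$ be the solution of
$$\max_{0\le y\le1}\,(y-y^{1+\theta})=\theta(1+\theta)^{-1-1/\theta}=\alpha. \tag{1}$$
It exists and is unique because the maximum increases strictly and continuously from $0$ to $1$. As $\alpha\to0$, we have $\theta\to0$ and $\theta/\alpha\to e$.

**Theorem 3.1** (Price of predictability). *For every integer $l\ge0$ and every $\alpha\in(0,1/e)$,*
$$\frac{(l+1)\,\theta}{\alpha\,\big(1+(l+1)\theta\big)}\;\le\;C_l(\alpha)\;\le\;(l+1)K(\alpha).$$
*In particular, $C_l(\alpha)\to e(l+1)$ as $\alpha\to0$, and $2.54<C_0(0.05)<2.88$. Both bounds remain true if only monotone online procedures are allowed.*

The numerical values follow from $\theta\approx0.1457$ and $m(0.05)\approx0.05564$. The rest of this section proves the upper bound.

### 3.1 Futility sequences

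We use a fixed sequence procedure that may continue after an acceptance, but stops at the first very large $p$-value.

**Definition 3.2** (Futility sequence). Given constants $\alpha_i\in[0,\alpha]$, put $\lambda_i=1-\kappa\alpha_i$. The *futility sequence* with levels $(\alpha_i)$ is
$$d_i=\mathbf 1\{p_i\le\alpha_i\text{ and }p_j\le\lambda_j\text{ for all }j<i\}.$$

Note that $\alpha_i\le\alpha\le\lambda_i$. The choice $\alpha_i=\alpha$ gives the ordinary fixed sequence procedure. A futility sequence is the special case of the exhaustive ADDIS algorithm [7] that discards nothing and stakes its whole level at each step. Its FWER control is therefore known. We include a short proof by closure.

**Proposition 3.3.** *A futility sequence is a monotone online closed procedure and controls the FWER under independence.*

*Proof.* Monotonicity is clear. Define
$$\phi_I=\mathbf 1\{\exists\, i\in I:\ p_i\le\alpha_i\text{ and }p_j\le\lambda_j\text{ for all }j\in I\text{ with }j<i\}.$$
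These tests are online and predictable. If $d_i=1$, then $\phi_I=1$ whenever $i\in I$. If $d_i=0$, then $\phi_{\{i\}}=0$ or $\phi_{\{j,i\}}=0$ for some $j<i$. Hence $\boldsymbol d$ is their closure.

Suppose $I\subseteq I_0$. Let $R_i$ be the event that $\alpha_j<p_j\le\lambda_j$ for all $j\in I$ with $j<i$. Then $\mathbb P(\phi_I=1)=\sum_{i\in I}\mathbb P(R_i)\mathbb P(p_i\le\alpha_i)$. Since $\mathbb P(p_i>\lambda_i)\ge\kappa\alpha_i\ge\kappa\,\mathbb P(p_i\le\alpha_i)$,
$$1\ge\sum_{i\in I}\mathbb P(R_i)\big[\mathbb P(p_i\le\alpha_i)+\mathbb P(p_i>\lambda_i)\big]\ge(1+\kappa)\,\mathbb P(\phi_I=1).$$
Thus $\phi_I$ has level $1/(1+\kappa)=\alpha$. ∎

### 3.2 Power under independence

Fix a *target* $c>0$. We choose each level by weighing the value of a rejection against a penalty $c$ for stopping. Let
$$s_i=\max_{0\le x\le\alpha}\big\{f_i(x)-c\,q_i(\kappa x)\big\}\ \ge 0, \tag{2}$$
let $\alpha_i$ be a maximizer, and let $\boldsymbol d^c$ be the futility sequence with these levels. The level $\alpha_i$ depends only on $\alpha$, $c$, $f_i$ and $G_i$. Once $c$ is chosen, nothing needs to be known about future hypotheses, not even their number.

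**Theorem 3.4.** *Consider a regular design and zero lags. If $0<c\le\Pi_{\rm off}/K(\alpha)$, then $\Pi(\boldsymbol d^c)\ge c$.*

The proof uses two lemmas on monotone procedures. The first shows that such a procedure cannot concentrate many false rejections on one event of probability $\alpha$. The expected number of false rejections of particular stepwise procedures was studied in [5]. The lemma applies to all monotone procedures, and its proof borrows the colour-coding device of [1].

**Lemma 3.5.** *Let $\boldsymbol d$ be monotone and control the FWER under independence. Then, in every independent configuration,*
$$\mathbb P(V\ge k)\le\frac{(k\alpha)^k}{k!}\quad(k\ge1),\qquad\text{and hence}\qquad \mathbb E V\le m(\alpha).$$

*Proof.* For $J\subseteq I_0$, let $p^J$ equal $p$ on $J$ and $0$ elsewhere. Let $E_J$ be the event that $d_i(p^J)=1$ for some $i\in J$. The set $J$ and the law of $p^J$ form an independent configuration, so $\mathbb P(E_J)\le\alpha$. For disjoint sets $J$, the events $E_J$ are independent.

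Give each element of $I_0$ one of $k$ colours, uniformly and independently of everything else. Let $J_1,\dots,J_k$ be the colour classes. Given $p$ with $V\ge k$, every class contains a rejected hypothesis with probability at least $k!/k^k$. In that case $E_{J_1},\dots,E_{J_k}$ all occur, by monotonicity. Given the colours, their intersection has probability at most $\alpha^k$. Therefore $\mathbb P(V\ge k)\,k!/k^k\le\alpha^k$. Summing over $k$ bounds $\mathbb EV$. ∎

For such a procedure, write $p_{-i}=(p_j)_{j\ne i}$ and define
$$A_i(p_{-i})=\int_0^1d_i(p)\,\mathrm dp_i,\qquad a_i=\mathbb E_{\mathbb Q}A_i(p_{-i}).$$
The function $A_i$ is non-increasing, and $d_i=1$ implies $p_i\le A_i$. Taking $I_0=\{i\}$, with $p_i$ uniform and $p_{-i}$ constant, shows that $A_i\le\alpha$. For an independent regular design, Jensen's inequality gives
$$\Pi(\boldsymbol d)\le\sum_i\mathbb E_{\mathbb Q}f_i(A_i)\le\sum_if_i(a_i). \tag{3}$$
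The second lemma is a budget for the mean levels $a_i$.

**Lemma 3.6.** *Let $\boldsymbol d$ be as in Lemma 3.5 and let the design be independent. Suppose $\pi_i,t_i\ge0$ satisfy $\pi_iu\le t_i+q_i(u)$ for all $u\in[0,1]$ and all $i$. Then*
$$\sum_i\pi_ia_i\le m(\alpha)\prod_i(1+t_i).$$

*Proof.* Taking $u=1$ shows that $\rho_i=\pi_i/(1+t_i)\le1$. Independently for each $i$, let $H_i$ be true with probability $\rho_i$. Let $\tilde p_i$ be uniform if $H_i$ is true and $0$ otherwise. Applying Lemma 3.5 conditionally on the set of true hypotheses gives
$$\sum_i\rho_i\,\mathbb EA_i(\tilde p_{-i})=\mathbb EV\le m(\alpha). \tag{4}$$

Next, independently for each $j$, draw $\hat p_j$ from $G_j$ with probability $1/(1+t_j)$, and set $\hat p_j=1$ otherwise. For $0<u\le1$,
$$\mathbb P(\tilde p_j>1-u)=\rho_ju\le\frac{t_j+q_j(u)}{1+t_j}=\mathbb P(\hat p_j>1-u).$$
So $\tilde p_j$ is stochastically smaller than $\hat p_j$. As $A_i$ is non-increasing and non-negative,
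$$\mathbb EA_i(\tilde p_{-i})\ge\mathbb EA_i(\hat p_{-i})\ge a_i\prod_{j\ne i}(1+t_j)^{-1}.$$
Inserting this in (4) proves the claim. ∎

*Proof of Theorem 3.4.* Put $S=\sum_is_i/c$. We first show that $S\ge1$. By (2) and the monotonicity of $q_i$,
$$f_i\big(\min\{u/\kappa,\alpha\}\big)/c\le s_i/c+q_i(u)\qquad(0\le u\le1).$$
The left side is concave, the right side is convex, and both are continuous. By the separation theorem, an affine function lies between them:
$$f_i\big(\min\{u/\kappa,\alpha\}\big)/c\;\le\;\beta_i+\pi_iu\;\le\;s_i/c+q_i(u). \tag{5}$$
At $u=0$ this gives $0\le\beta_i\le s_i/c$. If $\pi_i<0$, then (5) also holds with $\pi_i=0$, so we may assume $\pi_i\ge0$.

Set $t_i=s_i/c-\beta_i$ and $T=\sum_it_i\in[0,S]$. The second inequality in (5) is the condition of Lemma 3.6. For any monotone $\boldsymbol d$ with FWER control, (3), the first inequality in (5) at $u=\kappa a_i$, and Lemma 3.6 give
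$$\frac{\Pi(\boldsymbol d)}c\le\sum_i\beta_i+\kappa\sum_i\pi_ia_i\le S-T+\kappa\,m(\alpha)e^T\le\kappa\,m(\alpha)e^S.$$
The last step holds because $\kappa\,m(\alpha)\ge1$ makes the preceding expression increasing in $T$. Thus $\Pi_{\rm off}\le cK(\alpha)e^{S-1}$, and the assumption on $c$ implies $S\ge1$.

Now let $\omega_i=\prod_{j\le i}(1-q_j(\kappa\alpha_j))$ be the probability that $\boldsymbol d^c$ has not stopped after step $i$, with $\omega_0=1$. By independence and (2),
$$\Pi(\boldsymbol d^c)=\sum_i\omega_{i-1}f_i(\alpha_i)=\sum_i\omega_{i-1}s_i+c\sum_i(\omega_{i-1}-\omega_i)\ge\omega_n\,cS+c(1-\omega_n)\ge c. \tag{6}$$
∎

**Remark.** The guarantee extends to infinite independent streams. Suppose a monotone procedure with FWER control has power greater than $cK(\alpha)$. Setting $p_j=0$ for $j>n$ yields such a procedure on the first $n$ hypotheses, and its power exceeds $cK(\alpha)$ for large $n$. Since $\boldsymbol d^c$ does not depend on $n$, its power is at least $c$.

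### 3.3 Local dependence

*Proof of the upper bound in Theorem 3.1.* Split the indices into the $l+1$ residue classes modulo $l+1$. If all lags are at most $l$, each $p$-value is independent of the vector of its predecessors in the same class. So the $p$-values in a class are mutually independent in every configuration. The same holds for the pairs $(p_i,W_i)$ under the design.

Let $\boldsymbol d$ be monotone with FWER control under the given lags. Define a procedure $\boldsymbol d^{(r)}$ for class $r$ by setting all $p$-values outside this class to $0$. It is monotone and controls the FWER under independence. By monotonicity, $\Pi(\boldsymbol d)\le\sum_r\Pi(\boldsymbol d^{(r)})$. Hence some class, considered alone, has offline power at least $\Pi_{\rm off}/(l+1)$.

We may assume $\Pi_{\rm off}>0$. Run $\boldsymbol d^c$ on that class with $c=\Pi_{\rm off}/((l+1)K(\alpha))$, and accept all other hypotheses. This procedure is online and monotone. It controls the FWER by Proposition 3.3, and its power is at least $c$ by Theorem 3.4. ∎

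## 4 Lower bounds

An offline procedure can check that no $p$-value in the entire list is very large before it rejects anything. An online procedure can check only the past. The next lemma quantifies this limitation.

Consider $M$ consecutive batches of $b$ hypotheses, where the $r$-th hypothesis of each batch has lag $r-1$. Let $D$ and $\nu$ be distributions on $[0,1]^b$, where $\nu$ has uniform marginals. Suppose that a Borel set $F$ with $v=\nu(F)>0$ and a constant $\pi>0$ satisfy
$$D(B)\ge\pi\,\nu(B\setminus F)\qquad\text{for all Borel sets }B. \tag{7}$$

**Lemma 4.1.** *Let $\boldsymbol d$ be an online procedure, possibly randomized, with FWER control under these lags, and let $x\in(0,1]$. Draw batches $1,\dots,k-1$ from $D$ and batch $k$ from $\nu$, independently. Let $y_k$ be the probability that batch $k$ lies outside $F$ and contains a rejected hypothesis with $p$-value at most $x$. Then*
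$$\sum_{k=1}^My_k\le\alpha\Big(\frac1\pi+Mv\Big)\Big(1+\frac{bx}v\Big).$$

*Proof.* Put $t=\pi v$. By (7), $R=D-\pi\,\nu(\,\cdot\setminus F)$ is a non-negative measure of mass $1+t-\pi$.

Fix $j\le M$ and generate independent batches as follows. Batches before $j$ consist of false hypotheses and have law $D$. Each batch from $j$ on is, with probability $\pi/(1+t)$, a *true* batch: all its hypotheses are true and its law is $\nu$. Otherwise all its hypotheses are false and its law is proportional to $R$. Conditionally on the labels, this is a configuration with the given lags. So a false rejection occurs with probability at most $\alpha$.

Call a batch *exposed* if it is true and lies in $F$. A batch with index at least $j$ is unexposed and lies in a given set $B$ with probability $D(B)/(1+t)$. For $k\ge j$, let $E_k$ be the event that batches $j,\dots,k$ are unexposed, batch $k$ is true, and it contains a rejected hypothesis with $p$-value at most $x$. Since $\boldsymbol d$ is online,
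$$\mathbb P(E_k)=\pi(1+t)^{-(k-j+1)}y_k.$$

Call a batch *critical* if it is true, unexposed, and has a $p$-value at most $x$. A batch after $k$ is exposed with probability $\pi v/(1+t)$, and critical with probability at most $\pi bx/(1+t)$. For some $E_{k'}$ with $k'>k$ to occur, a critical batch must appear after batch $k$ before any exposed one does. This event is independent of $E_k$ and has probability at most $bx/(v+bx)$. Splitting $\bigcup_kE_k$ according to the last $E_k$ that occurs gives
$$\alpha\ge\frac{v}{v+bx}\,\pi\sum_{k=j}^M(1+t)^{-(k-j+1)}y_k. \tag{8}$$

Multiply (8) by $1+t$ for $j=1$ and by $t$ for $j=2,\dots,M$, and add. The multipliers sum to $1+Mt$, while
$$(1+t)^{1-k}+t\sum_{i=1}^{k-1}(1+t)^{-i}=1\qquad(k\ge 1).$$
Hence $\alpha(1+M\pi v)\ge\frac{\pi v}{v+bx}\sum_ky_k$. ∎

### 4.1 Dependent batches

*Proof of the lower bound in Theorem 3.1.* Let $b=l+1$ and $\varepsilon,u\in(0,1)$. With $\theta$ as in (1), put
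$$\sigma=(1-u)-(1-u)^{1+\theta}.$$

*The design.* Take $M$ independent batches. In each batch, draw $\xi\in\{1,\dots,b+1\}$ with $\mathbb Q(\xi\le r)=\varepsilon^{b+1-r}$. Given $\xi$, the $p$-values of the batch are independent. The $r$-th is uniform on $[0,1-u]$ if $r<\xi$, and uniform on $[0,\sigma]$ if $r\ge\xi$. Its weight is $\mathbf 1\{\xi\le r\}/\varepsilon^{b+1-r}$. Each $G_i$ is a mixture of concave functions, and $f_i(x)=\min\{x/\sigma,1\}$. So the design is regular.

*An offline procedure.* If some $p$-value exceeds $1-u$, reject nothing. Otherwise, reject $H_i$ when $p_i$ and all later $p$-values in its batch are at most $\sigma$. This procedure is monotone and has power $bM$.

To check FWER control, select the last true hypothesis of each batch that contains one. Suppose there are $k$ of these. Under the given lags, their $p$-values are mutually independent. A false rejection requires that all of them are at most $1-u$ and that one is at most $\sigma$. This event is decreasing, so its probability is largest for uniform $p$-values. With $y=(1-u)^k$, the FWER is therefore at most
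$$(1-u)^k-(1-u-\sigma)^k=y-y^{1+\theta}\le\alpha.$$
Thus $\Pi_{\rm off}\ge bM$.

*Online procedures.* Let $D$ be the design law of the $p$-values in a batch. Let $D_0$ and $D_1$ be uniform on $[0,1-u]^b$ and on $F=(1-u,1]^b$, respectively. Then $\nu=(1-u)D_0+uD_1$ has uniform marginals. Since $D\ge(1-\varepsilon)D_0$, condition (7) holds with $v=u$ and $\pi=(1-\varepsilon)/(1-u)$. We apply Lemma 4.1 with $x=\sigma$.

Fix an online procedure with FWER control. Let $\mathbb P_k$ draw the first $k-1$ batches from $D$ and batch $k$ from $D_0$. Let $Z_k$ count the rejections in batch $k$ with $p$-value at most $\sigma$. Then $y_k=(1-u)\mathbb P_k(Z_k\ge1)$. As $Z_k\le\mathbf 1\{Z_k\ge1\}+\binom{Z_k}2$,
$$\mathbb E_kZ_k\le\frac{y_k}{1-u}+\frac{b^2\sigma^2}{(1-u)^2}.$$

Let $H_i$ be the $r$-th hypothesis of batch $k$. Given $\xi=r$, the first $r$ $p$-values of that batch have the same law as under $D_0$ conditioned on $p_i\le\sigma$. Moreover, $\mathbb Q(\xi<r\mid\xi\le r)\le\varepsilon$. Since the procedure is online,
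$$\mathbb E_{\mathbb Q}[W_id_i]=\mathbb Q(d_i=1\mid\xi\le r)\le\varepsilon+\frac{1-u}\sigma\,\mathbb P_k(d_i=1,\ p_i\le\sigma).$$
Summing over $i$ and using Lemma 4.1 gives
$$\frac{\Pi_{\rm on}}M\le b\varepsilon+\frac{b^2\sigma}{1-u}+\frac\alpha\sigma\Big(\frac1{M\pi}+u\Big)\Big(1+\frac{b\sigma}u\Big).$$
Let first $M\to\infty$, and then $\varepsilon,u\to0$. Since $\sigma/u\to\theta$, the right side tends to $\alpha(1+b\theta)/\theta$. Together with $\Pi_{\rm off}/M\ge b$, this proves the bound. ∎

**Remark.** Closed Alpha-Spending and the Online-Graph of [6] have no constant-factor guarantee, however their weights are chosen. Both satisfy $\alpha_i\le\alpha$ and $\sum_i\alpha_i(1-d_i)\le\alpha$, with $\alpha_i$ determined by the past. In the design above with $b=1$ and $u<1-\alpha$, this gives $\mathbb E_{\mathbb Q}\sum_i\alpha_i\le\alpha/\mathbb Q(p_1>\alpha)$. Their power is at most $\sigma^{-1}\mathbb E_{\mathbb Q}\sum_i\alpha_i$ and so stays bounded as $n\to\infty$. A futility sequence attains at least $n/K(\alpha)$.

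### 4.2 Normal test statistics

The factor $e$ does not depend on unequal weights or on $p$-values with restricted support. The following result is proved in the Appendix. As before, FWER control is required in all independent configurations.

**Theorem 4.2.** *For every $\eta>0$ there are $\mu>0$, $n\in\mathbb N$ and $\alpha_0>0$ with the following property. Let $W_i=1$ and $p_i=\Phi(-X_i)$, where $X_1,\dots,X_n$ are independent $N(\mu,1)$ variables and $\Phi$ is the standard normal distribution function. Then $\Pi_{\rm off}\ge(e-\eta)\,\Pi_{\rm on}$ for all $\alpha<\alpha_0$.*

## 5 Discussion

For regular designs, the advantage of monotone offline procedures over online procedures is bounded uniformly in the number of hypotheses. As $\alpha\to0$, its worst-case value splits into two factors. In the extremal example, the factor $e$ comes from using later $p$-values to limit the number of true hypotheses. The factor $l+1$ comes from testing each dependent batch in reverse order. Since one batch can be as long as we like, there is no bound that is uniform in both $\alpha$ and the range of dependence.

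These are statements about expected power in the worst case. A futility sequence stops for good after one large $p$-value, and the construction in Section 3.3 tests only one residue class. For a given design, other procedures may be more powerful or less variable. The lower bounds show that no online procedure improves the limiting worst-case constant.

We have not determined $C_l(\alpha)$ exactly for fixed $\alpha$. We also do not know the sharp constant when the offline procedure may be randomized or non-monotone. For independent designs with constant weights and non-increasing densities, Theorem 4.2 and Proposition A.1 below place it between $e-o(1)$ and $2e$ as $\alpha\to0$. Finally, regularity generally fails for designs with conservative null $p$-values, which are the designs where discarding [16] is useful.

## Appendix

### Offline procedures without monotonicity

Lemma 3.5 fails for the randomized procedure that rejects everything with probability $\alpha$. This procedure is itself online. Up to a constant, it accounts for all that can be gained by dropping monotonicity.

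**Proposition A.1.** *Let $\alpha<1/e$. Consider an independent design with constant weights $W_i=w_i$, $w_+=\sum_iw_i>0$, and non-increasing $p$-value densities $g_i$. There is a $c>0$ with $\Pi(\boldsymbol d^c)\ge c$ such that every procedure $\boldsymbol d$ with FWER control under independence, randomized or not, satisfies*
$$\Pi(\boldsymbol d)\le e\big((1-\alpha)c+\alpha w_+\big)\le2e\,\Pi_{\rm on}.$$

*Proof.* The sum $\sum_is_i$ from (2) is continuous and non-increasing in $c$, and positive at $c=0$. Choose $c>0$ with $\sum_is_i=c$. Then (6) gives $\Pi(\boldsymbol d^c)\ge c$. Take $\beta_i,\pi_i,t_i$ and $T\in[0,1]$ as in the proof of Theorem 3.4. Since $g_i$ is non-increasing,
$$t_i':=\int_0^1(\pi_i-g_i)_+=\max_{0\le u\le 1}\{\pi_iu-q_i(u)\}\le t_i.$$

Independently for each $i$, let $H_i$ be true with probability $\pi_i/(1+t'_i)$, with $p_i$ uniform in that case. Otherwise let $p_i$ have density proportional to $(g_i-\pi_i)_+$. The joint density of $p$ is then
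$$\prod_i\frac{\max\{g_i(p_i),\pi_i\}}{1+t_i'}\ge e^{-T}\prod_ig_i(p_i).$$
On the set where $\prod_ig_i(p_i)>0$, put $\Lambda=\sum_id_i\pi_i/g_i(p_i)$. Given $p$ in this set and any randomization, the hypotheses are true independently with probabilities $\min\{1,\pi_i/g_i(p_i)\}$. So the conditional probability of a false rejection is at least $1-e^{-\Lambda}\ge\Lambda/(1+\Lambda)$. FWER control yields
$$\mathbb E_{\mathbb Q}\frac\Lambda{1+\Lambda}\le\alpha e^T. \tag{9}$$

Let $\delta_i=d_i/(1+\Lambda)$ on this set and $\delta_i=0$ elsewhere. The number $a'_i=\mathbb E_{\mathbb Q}[\delta_i/g_i(p_i)]$ is the mean of $\delta_i$ when $p_i$ is uniform and the other $p$-values follow the design. Hence $a'_i\le\alpha$, and the Neyman–Pearson lemma gives $w_i\mathbb E_{\mathbb Q}\delta_i\le f_i(a'_i)$. Also, $\sum_i\pi_ia'_i$ equals the left side of (9), and $d_i\le\delta_i+\Lambda/(1+\Lambda)$. By (5) and (9),
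$$\Pi(\boldsymbol d)\le c(1-T)+(c\kappa+w_+)\alpha e^T=c(1-T)+Ye^T,\qquad Y=(1-\alpha)c+\alpha w_+.$$
The right side is convex in $T$, so it is at most $\max\{c+Y,eY\}$. This maximum is $eY$, because $(e-1)(1-\alpha)\ge1$. Finally, both $c$ and $\alpha w_+$ are at most $\Pi_{\rm on}$. ∎

### Omitted proofs

*Proof of Theorem 4.2.* The $p$-values have distribution function $G(x)=\Phi(\Phi^{-1}(x)+\mu)$ and decreasing density $g(x)=\exp(-\mu\Phi^{-1}(x)-\mu^2/2)$. Fix $u\in(0,1/3)$ and put
$$v=u(1+u),\qquad\pi=g(1-v),\qquad n=\lceil1/(\pi u^2)\rceil.$$
As $\mu\to\infty$, both $g(1-u)$ and $g(1-u)/\pi$ tend to $0$. Since $q_1(u)\le u\,g(1-u)$, we can fix $\mu$ so large that $n\,q_1(u)\le u$. From now on only $\alpha$ varies.

Let $a=e\alpha u(1-u)$. Reject $H_i$ if $p_i\le a$ and $p_j\le1-u$ for all $j\ne i$. This procedure is monotone. With $k$ true hypotheses, its FWER is at most
$$ka(1-u)^{k-1}\le e\alpha\,ku\,e^{-ku}\le\alpha.$$
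Therefore $\Pi_{\rm off}\ge(1-u)\,nG(a)$.

Now fix an online procedure with FWER control. Apply Lemma 4.1 with $b=1$, $M=n$, $D=G$, $\nu$ uniform, $F=(1-v,1]$ and $x=\sqrt\alpha$, where $\alpha$ is so small that $x<1-v$. For $z\in(0,1)$,
$$g(z)\le\big(g(z)-g(a)\big)_++g(a)\mathbf 1\{z\le x\}+g(x).$$
If $p_k$ is uniform and the earlier $p$-values follow the design, then $H_k$ is rejected with probability at most $\alpha$. Changing the law of $p_k$ to $G$ therefore gives
$$\mathbb Q(d_k=1)\le G(a)-a\,g(a)+g(a)\,y_k+\alpha\,g(x).$$
Since $1/\pi+nv\le nu(1+2u)$, Lemma 4.1 yields
$$\frac{\Pi_{\rm on}}n\le G(a)-a\,g(a)+\alpha\,g(a)\,u(1+2u)\Big(1+\frac xv\Big)+\alpha\,g(x).$$

Let $\alpha\to0$. By Mills' ratio, $G(a)/(a\,g(a))\to1$. Also $\Phi^{-1}(x)-\Phi^{-1}(a)\to\infty$, so $g(x)/g(a)\to0$. Consequently,
$$\liminf_{\alpha\to0}\frac{\Pi_{\rm off}}{\Pi_{\rm on}}\ge\frac{e(1-u)^2}{1+2u},$$
which exceeds $e-\eta$ when $u$ is small enough. ∎
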